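# EXACT CONDITIONS FOR STRUCTURED PARTITIONING PROBLEMS

Claude

*Autonomous unpublished manuscript*

Objects with one numerical attribute are to be divided into a given number of groups, subject to bounds on the group sizes, so as to minimize the sum of the group costs. Anily and Federgruen (1991) gave sufficient conditions for this problem to have a monotone optimal partition, and for it to be extremal. We give conditions that are necessary and sufficient for these properties to hold in all instances with a prescribed range of attributes and group sizes. For any cost function of a group's attribute values, extremality is equivalent to the monotone property together with concavity, in the group size, of the cost of identical objects. For measurable costs of the group mean and size, the monotone property is equivalent to concavity in the mean (singletons excepted) and one explicit inequality. For costs of the group maximum and size, the known sufficient conditions are also necessary. We answer an open question of Anily and Federgruen in the negative. We also show that, with nonidentical capacities, the problem can be NP-hard even when a consecutive optimal partition is guaranteed.

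*Subject classifications:* Combinatorics: structured set partitioning. Computational complexity. Inventory/production: joint replenishment.

---

Routing and replenishment models often call for customers or items to be grouped on the basis of a single number, such as a distance or a holding cost rate. Anily and Federgruen (1991), hereafter AF, studied two versions of this problem. A group of $m$ objects costs $f(\theta,m)$, where $\theta$ is its mean attribute in problem $\mathbf P^1$ and its largest attribute in problem $\mathbf P^2$.

AF distinguished three degrees of structure. An optimal partition may be *consecutive*, so that its groups are intervals of the sorted list. It may be *monotone*, so that in addition the smaller groups come first. Finally, the problem may be *extremal*. It is then solved by their Extremal Partitioning Algorithm (EPA), which never evaluates $f$.

Their principal results for $\mathbf P^1$ are sufficient conditions for a monotone optimum (their Theorem 2) and four sufficient conditions for extremality (their Theorems 3–6). Each requires that $f$, or $h(\Theta,m)=f(\Theta/m,m)$, have *antitone differences*: increments in the first argument must be nonincreasing in the second. This requirement excludes some very simple extremal problems.

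**Example 1.** Let $f(\theta,m)=\sqrt m\,\min\{2\theta,\theta+1\}$ for $\theta>0$. The slope of $f(\cdot,m)$ grows with $m$. On $1<\Theta<2$, the slope of $h(\cdot,m)$ is $1$ for $m=1$ and $\sqrt2$ for $m=2$. Thus neither function has antitone differences. Nevertheless $\mathbf P^1$ is extremal, by Corollary 1 below.

Our purpose is to determine exactly which cost functions produce these structures in every instance. We show the following.

i. For arbitrary group costs, both properties are decided by instances with two groups of equal capacity. The only difference between them is a concavity condition on groups of identical objects (Theorems 1 and 2).

ii. For $\mathbf P^1$ with measurable costs, and for $\mathbf P^2$, the resulting conditions are explicit (Theorems 3 and 5). Theorem 3 contains Theorems 2–6 of AF and does not require $f$ to be monotone.

iii. AF asked whether $\mathbf P^1$ is extremal when $h$ is nondecreasing in $\Theta$ and separately concave, and $f$ has antitone differences. It need not be (Theorem 4).

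iv. AF knew of no efficient algorithm when capacities are nonidentical and only a consecutive optimum is guaranteed. This case is NP-hard for fixed, smooth cost functions (Theorem 6).

The study of consecutive optima for concave costs of the group sum goes back to Chakravarty, Orlin and Rothblum (1982). Proving such properties by rearranging two groups at a time is a standard method, developed systematically by Hwang, Rothblum and Yao (1996); see also Hwang and Rothblum (2012). Hwang and Rothblum (2005) and Chang et al. (2006) obtain optimal partitions ordered by size for Schur convex functions of the group sums. Their conditions are sufficient ones, and their objectives do not depend explicitly on the group sizes.

Kolotilin and Wolitzky (2026) give necessary and sufficient conditions for assortative segregation in a continuum matching model. There all groups have the same mass and are distinguished by an exogenous type. On the computational side, Onn (2021) solves the separable problem in time polynomial in the number of objects when the number of distinct attribute values is fixed.

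Section 1 fixes the notation, and Sections 2 and 3 treat arbitrary group costs. Sections 4 and 5 specialize to $\mathbf P^1$ and $\mathbf P^2$. Section 6 contains the hardness results and Section 7 the applications. Section 8 comments on related problems.

## 1. NOTATION

Fix a set $I\subseteq\mathbb R$ of admissible attribute values and a largest admissible group size $M\in\{2,3,\dots,\infty\}$. We identify a group with the multiset of its attribute values. We write $S+T$ for the union of multisets and $x^{(m)}$ for $m$ copies of $x$. The notation $S\le T$ means that no element of $S$ exceeds an element of $T$. A *group cost* is any real function $g$ on the finite nonempty multisets from $I$ with at most $M$ elements. Thus

$$g(S)=f(\operatorname{mean}S,|S|)\ \text{ in }\mathbf P^1,\qquad g(S)=f(\max S,|S|)\ \text{ in }\mathbf P^2 .$$

An *instance* consists of attributes $r_1\le\dots\le r_N$ in $I$ and positive integer capacities $M_1\le\dots\le M_L\le M$, with $L\le N\le\sum_l M_l$. It is *elementary* if $L=2$ and $M_1=M_2$. The number $L$ is given, except in Remark 1.

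A partition has nonempty groups $X_1,\dots,X_L$, numbered so that their sizes satisfy $m_1\le\dots\le m_L$. Its *shape* is $(m_1,\dots,m_L)$ and its cost is $\sum_l g(X_l)$. It is *feasible* if $m_l\le M_l$ for all $l$.

The *monotone* partition of a given shape puts the first $m_1$ objects in $X_1$, the next $m_2$ in $X_2$, and so on. The *EPA partition* is the monotone partition with

$$m_l=\min\Big\{M_l,\ N-(l-1)-\sum_{j>l}m_j\Big\},\qquad l=L,\dots,1. \tag{1}$$

**Definition 1.** The cost $g$ has the *monotone property* if every instance has an optimal partition that is monotone. It is *extremal* if, in addition, the cost of a monotone partition never increases when the last object of $X_l$ is moved to $X_{l+1}$, where $m_l\ge2$ and $m_{l+1}<M$.

As in Section 4 of AF, the properties are required for all choices of the capacities.

## 2. WHEN EVERY INSTANCE HAS A MONOTONE OPTIMUM

For groups $S,T$ with $|S|\le|T|$, let $S'$ consist of the $|S|$ smallest elements of $S+T$, and let $T'$ consist of the rest. Consider the inequality

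$$g(S')+g(T')\le g(S)+g(T). \tag{2}$$

Theorem 1 shows that it needs to be checked only for equal or adjacent sizes. We begin with the usual pairwise sorting argument.

**Lemma 1.** *Fix a shape, and suppose that (2) holds whenever $(|S|,|T|)=(m_l,m_{l+1})$ for some $l$. Then the monotone partition is cheapest among the partitions of that shape.*

**Proof.** Start with any partition of that shape. While $X_l\le X_{l+1}$ fails for some $l$, replace this pair by its sorted version. The cost does not increase, and $\sum_l l\sum_{x\in X_l}x$ strictly increases. The process therefore stops, and it stops with $X_1\le\dots\le X_L$. ∎

**Theorem 1.** *For any group cost $g$, the following are equivalent.*

a. *$g$ has the monotone property.*

b. *Every elementary instance has a monotone optimal partition.*

c. *Inequality (2) holds whenever $|T|-|S|\in\{0,1\}$.*

d. *For all attributes and every shape, the monotone partition is cheapest among the partitions of that shape.*

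**Proof.** Clearly d implies a, and a implies b. If $|T|-|S|\in\{0,1\}$, the instance with objects $S+T$ and two capacities equal to $|T|$ has only one feasible shape, namely $(|S|,|T|)$. Hence b implies c.

Assume c. By Lemma 1, d follows once (2) is proved for $|S|=k$ and $|T|=n\ge k+2$. Let $x=\max S'$, and insert groups of identical objects between $S$ and $T$:

$$S,\ x^{(k+1)},\ \dots,\ x^{(n-1)},\ T .$$

Successive sizes now differ by one, so Lemma 1 applies. Since $S'\le\{x\}\le T'$, the monotone partition of these objects with the same shape is

$$S',\ x^{(k+1)},\ \dots,\ x^{(n-1)},\ T' .$$

Cancelling the costs of the inserted groups gives (2). ∎

## 3. WHEN EVERY INSTANCE IS EXTREMAL

Let $c(x,m)=g(x^{(m)})$ be the cost of $m$ identical objects. In both $\mathbf P^1$ and $\mathbf P^2$ we have $c=f$.

**Theorem 2.** *For any group cost $g$, the following are equivalent.*

a. *$g$ is extremal.*

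b. *The EPA partition is optimal in every instance.*

c. *The EPA partition is optimal in every elementary instance.*

d. *$g$ has the monotone property, and*

$$c(x,m-1)+c(x,m+1)\le2c(x,m)\qquad(x\in I,\ 2\le m<M). \tag{3}$$

**Proof.** *a implies b.* For $\mathbf P^1$ and $\mathbf P^2$ this is Theorem 1 of AF. In general, choose an optimal partition with the largest value of $\sum_l m_l^2$. By Theorem 1d we may take it to be monotone.

Suppose that $m_l\ge2$ and $m_{l+1}<M_{l+1}$ for some $l$. Moving the last object of $X_l$ to $X_{l+1}$ increases $\sum_l m_l^2$ without increasing the cost. The result is feasible after renumbering, because for each $j$ at least $j$ groups have size at most $M_j$. This is a contradiction. Hence all groups after the first nonsingleton are full, and the shape satisfies (1).

*b implies c.* This is immediate.

*c implies d.* The monotone property follows from Theorem 1b. For $2m$ objects of value $x$ and two capacities equal to $m+1$, the EPA shape is $(m-1,m+1)$. Comparison with the shape $(m,m)$ gives (3).

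*d implies a.* Write $X_l=A+\{x\}$ and $X_{l+1}=B$, where $A\le\{x\}\le B$. Let $|A|=k-1$ and $|B|=n$, so that $2\le k\le n<M$. Apply (2) to the pairs $(x^{(k-1)},A+\{x\})$ and $(B,x^{(n+1)})$. This gives

$$g(A)+c(x,k)\le c(x,k-1)+g(A+\{x\}),$$
$$c(x,n)+g(B+\{x\})\le g(B)+c(x,n+1).$$

Together with (3), these yield

$$\begin{aligned}g(B+\{x\})-g(B)&\le c(x,n+1)-c(x,n)\\&\le c(x,k)-c(x,k-1)\\&\le g(A+\{x\})-g(A).\end{aligned} \tag{4}$$

Thus moving $x$ does not increase the cost. ∎

**Remark 1.** When $L$ is variable and the capacities are identical, the EPA returns the monotone partition in which every group after the first is full. This partition is optimal in all such instances if and only if d holds and $c(x,2)\le2c(x,1)$ for all $x\in I$.

For sufficiency, set $g(\emptyset)=c(x,0)=0$. Then (4) also holds for $k=1$, and the first part of the proof applies with emptied groups discarded. For necessity, note that the EPA uses two groups in each of the test instances in Theorems 1 and 2. Two identical objects with capacity 2 give the additional inequality.

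## 4. NECESSARY AND SUFFICIENT CONDITIONS FOR $\mathbf P^1$

We come to the main result. The inequality in it has a simple meaning. Adding an object of value $a$ to a group with mean $b\ge a$ must cost no more than adding it to an equally large group with mean $a$.

**Theorem 3.** *Let $I$ be an interval, and let each $f(\cdot,m)$ be Lebesgue measurable.*

a. *$\mathbf P^1$ has the monotone property if and only if $f(\cdot,m)$ is concave for $2\le m\le M$ and*

$$f\Big(\frac{a+mb}{m+1},m+1\Big)-f(a,m+1)\le f(b,m)-f(a,m) \tag{5}$$

*for all $a\le b$ in $I$ and $1\le m<M$.*

b. *$\mathbf P^1$ is extremal if and only if, in addition, $f(\theta,m)$ is concave in the integer variable $m$, $1\le m\le M$, for each $\theta\in I$.*

**Proof.** Part b follows from part a and Theorem 2. For part a we use Theorem 1c.

*Necessity.* Inequality (5) is (2) with $S=b^{(m)}$ and $T=a^{(m+1)}$.

Fix $m\ge2$ and write $F=f(\cdot,m)$. Apply (2) to $S=a^{(m-1)}+\{b\}$ and $T=\{a\}+b^{(m-1)}$, where $b=a+mt$ and $t>0$. We obtain

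$$F(a+mt)-F(a+(m-1)t)\le F(a+t)-F(a).$$

Given $u<v$ in $I$, put $t=(v-u)/(2m-2)$ and sum this inequality over $a=u+jt$, $j=0,\dots,m-2$. All arguments lie in $[u,v]$, and both sides telescope:

$$F(v)-F\Big(\frac{u+v}2\Big)\le F\Big(\frac{u+v}2\Big)-F(u).$$

So $F$ is midpoint concave, and the concavity inequality holds for dyadic weights. A measurable midpoint concave function is continuous in the interior of its interval (Sierpiński 1920). The inequality therefore holds for all weights.

*Sufficiency.* Let $|S|=m$ and $|T|\in\{m,m+1\}$. There is nothing to prove if both groups are singletons.

Suppose that $m\ge2$. With $S+T$ fixed, $g(S)+g(T)$ is a concave function of the sum of $S$. It is thus minimized when $S$ consists of the $m$ smallest elements or of the $m$ largest. If $|T|=m$, these two choices cost the same, and (2) follows. If $|T|=m+1$, it remains to compare them. In that case let $a$ and $b$ be the means of the $m$ smallest and the $m$ largest elements, and let $x$ be the middle element.

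Suppose instead that $m=1$ and $|T|=2$. If $S$ contains a smallest element, (2) is an equality. Otherwise write $S=\{b\}$ and $T=\{a,x\}$, with $a$ the smallest element.

In both remaining cases $a\le b$ and $a\le x$, and we must show that

$$f\Big(\frac{x+mb}{m+1},m+1\Big)-f\Big(\frac{x+ma}{m+1},m+1\Big)\le f(b,m)-f(a,m).$$

The left side is an increment of the concave function $f(\cdot,m+1)$ over an interval whose length does not depend on $x$. It does not decrease when $x$ is lowered to $a$, and the inequality then becomes (5). ∎

**Remark 2.** Theorems 2–6 of AF follow. All of them assume that $f$ is nondecreasing and concave in the nonnegative variable $\theta$.

If $f$ has antitone differences, the left side of (5) is at most $f(b,m+1)-f(a,m+1)$, which is at most the right side. If $h$ has antitone differences, put $\Delta=m(b-a)$. Then (5) follows from

$$\begin{aligned}h((m+1)a+\Delta,m+1)-h((m+1)a,m+1)&\le h(ma+\Delta,m+1)-h(ma,m+1)\\&\le h(ma+\Delta,m)-h(ma,m).\end{aligned}$$

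Concavity of $f$ in $m$ is assumed in their Theorems 4 and 5. In their Theorem 6 it follows by restricting the jointly concave function $h$ to a ray. In their Theorem 3, $h$ is separately concave with antitone differences, so both brackets in

$$f(\theta,m+1)-f(\theta,m)=[h((m+1)\theta,m+1)-h(m\theta,m+1)]+[h(m\theta,m+1)-h(m\theta,m)]$$

are nonincreasing in $m$.

For costs of product form, the test involves only a function of one variable.

**Corollary 1.** *Let $M=\infty$ and $f(\theta,m)=m^\beta\phi(\theta)$, where $\phi$ is positive, continuous, nondecreasing and concave on the interval $I$. Then $\mathbf P^1$ has the monotone property if and only if*

$$\beta\,[\phi(b)-\phi(a)]\le(b-a)\,\phi'_-(b)\qquad\text{for all }a<b\text{ in }I, \tag{6}$$

*where $\phi'_-$ is the left derivative. It is extremal if and only if (6) holds and $0\le\beta\le1$.*

**Proof.** Inequality (5) can be written as

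$$\Big[\big(1+\tfrac1m\big)^\beta-1\Big][\phi(b)-\phi(a)]\le\big(1+\tfrac1m\big)^\beta\Big[\phi(b)-\phi\Big(b-\frac{b-a}{m+1}\Big)\Big].$$

Multiplying by $m$ and letting $m\to\infty$ gives (6).

Conversely, let $a<b$ and put $\theta_t=a+m(b-a)/t$. The function $\psi(t)=t^\beta[\phi(\theta_t)-\phi(a)]$ is Lipschitz on $[m,m+1]$. By (6), almost everywhere

$$\psi'(t)=t^{\beta-1}\big\{\beta[\phi(\theta_t)-\phi(a)]-(\theta_t-a)\phi'(\theta_t)\big\}\le0 .$$

Hence $\psi(m+1)\le\psi(m)$, which is (5). Finally, the sequence $m^\beta$ is concave exactly when $0\le\beta\le1$. ∎

In Example 1 we have $\beta=1/2$, and all slopes of $\phi$ lie in $[1,2]$. So (6) holds and the problem is extremal.

We turn to the question posed after Theorem 6 of AF (case 12 of their Table II). Its hypotheses imply the monotone property. By Theorem 3, the issue is whether they force $f$ to be concave in $m$.

**Theorem 4.** *There is a continuous function $f$ on $\theta>0$, $m>0$ such that $h$ is nondecreasing in $\Theta$ and concave in each argument, $f$ has antitone differences, and $\mathbf P^1$ is not extremal. It can be chosen to extend continuously to $\theta=0$ and to be positive for $m\ge1$.*

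**Proof.** For the first assertion take

$$f(\theta,m)=\min\{m^2-\theta^{-2},0\},\qquad h(\Theta,m)=m^2\min\{1-\Theta^{-2},0\}.$$

The last factor of $h$ is nonpositive, nondecreasing and concave, so $h$ has the required properties. The function $f$ is a concave function of the sum of an increasing function of $\theta$ and an increasing function of $m$. It therefore has antitone differences. But $f(1/3,m)=-8,-5,0$ for $m=1,2,3$, which violates (3).

For the second assertion let

$$u(\theta)=-(\max\{20-\theta,0\})^2,\qquad v(m)=\begin{cases}0,&m\le19,\\(m-19)^2,&19\le m\le21,\\4(m-20),&m\ge21.\end{cases}$$

Both functions are continuously differentiable and nondecreasing, and $u$ is concave. Put

$$q_1=2u(\theta)+4(m-18),\qquad q_2=u(\theta)+v(m),\qquad q_3=0,$$
$$f=900+600\ln m+\min\{q_1,q_2,q_3\}.$$

Then $f$ is nondecreasing and concave in $\theta\ge0$, and positive for $m\ge1$.

*Antitone differences.* Each $q_i$ is a function of $\theta$ plus a function of $m$, and $q_i-q_j$ is nondecreasing in both variables when $i\le j$. Hence, for $\theta<\theta'$, $m<m'$ and all $i,j$,

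$$q_{\min(i,j)}(\theta,m)+q_{\max(i,j)}(\theta',m')\le q_i(\theta',m)+q_j(\theta,m').$$

Choosing $i$ and $j$ to minimize the right side shows that $f$ has antitone differences. This is the minimization argument of Topkis (1978).

*Concavity of $h$ in $m$.* Fix $\Theta$, and let $p_i(m)=600\ln m+q_i(\Theta/m,m)$. Write $\theta=\Theta/m$ and $\lambda=\theta^2u''(\theta)+2\theta u'(\theta)$. Then $\lambda=80\theta-6\theta^2$ for $\theta<20$ and $\lambda=0$ for $\theta>20$, so $\lambda\le800/3$. Apart from finitely many points,

$$m^2p_1''=2\lambda-600,\qquad m^2p_2''=\lambda-600+m^2v'',\qquad m^2p_3''=-600 .$$

These are negative, except possibly the second when $19<m<21$. Suppose that $q_2$ attains the minimum at such an $m$. Then $q_2\le0$ gives $\theta<20$, and $q_2\le q_1$ gives $(20-\theta)^2\le4(m-18)-v(m)\le8$. Thus $17<\theta<20$ and $\lambda\le-374$. Consequently $m^2p_2''\le-374-600+882<0$.

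The differences $p_i-p_j$ are piecewise rational. So $(0,\infty)$ splits into finitely many intervals, on each of which one $p_i$ is minimal and concave. At a breakpoint, the slope of a minimum of differentiable functions cannot jump upward. Hence $h(\Theta,\cdot)$ is concave.

*Failure of extremality.* At $\theta=18$ we have $\min_i q_i=-4,-3,0$ for $m=19,20,21$. Therefore

$$f(18,19)+f(18,21)-2f(18,20)=2-600\ln\tfrac{400}{399}\ge2-\tfrac{600}{399}>0,$$

which violates (3). ∎

## 5. NECESSARY AND SUFFICIENT CONDITIONS FOR $\mathbf P^2$

For $\mathbf P^2$, the conditions in Theorems 8 and 9 of AF cannot be weakened. The sufficiency statements below are theirs, and we include the short proof for completeness.

**Theorem 5.** *For any $I$ and $M$, $\mathbf P^2$ has the monotone property if and only if $f$ is nondecreasing in $\theta$ and has antitone differences, for $\theta\in I$ and integers $1\le m\le M$. It is extremal if and only if $f$ is also concave in $m$ on this domain.*

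**Proof.** Let $a<b$. Inequality (2) for the pair $(b^{(m)},a^{(m+1)})$ reads

$$f(b,m+1)-f(a,m+1)\le f(b,m)-f(a,m).$$

For $m\ge2$, the pair $(a^{(m-1)}+\{b\},\{a\}+b^{(m-1)})$ gives $f(a,m)\le f(b,m)$. The displayed inequality extends this to $m=1$.

Conversely, let $|S|=k\le n=|T|$, $a=\max S'$ and $b=\max T'$. Both $\max S$ and $\max T$ are at least $a$, and one of them equals $b$. Therefore

$$g(S)+g(T)\ge\min\{f(a,k)+f(b,n),\ f(b,k)+f(a,n)\}=f(a,k)+f(b,n).$$

This is (2). Theorems 1 and 2 complete the proof. ∎

Table I collects the characterizations.

**Table I.** Conditions that are necessary and sufficient over all instances

| Group cost | Monotone property | Additional condition for extremality |
|---|---|---|
| Arbitrary | (2) for equal and adjacent sizes | $g(x^{(m)})$ concave in $m$ |
| $\mathbf P^1$ ($I$ an interval, $f$ measurable) | $f$ concave in $\theta$ for $m\ge2$, and (5) | $f$ concave in $m$ |
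| $\mathbf P^2$ | $f$ nondecreasing in $\theta$, with antitone differences | $f$ concave in $m$ |

## 6. WHEN THE CONDITIONS FAIL

Under the monotone property, it suffices to cut the sorted list into $L$ intervals, the $l$th of size at most $M_l$. Dynamic programming does this with $O(NLM_L)$ arithmetic operations and cost evaluations (compare Section 3 of AF). We now show that a consecutive optimum alone does not make the problem tractable.

In this section $I$ is an open interval, $M=\infty$, and $f(\theta,m)=m^\beta\phi(\theta)$ with $\beta>0$. The function $\phi$ is positive and twice continuously differentiable, with $\phi'>0$. For $\mathbf P^1$ we also assume $\phi''<0$. Consecutive optima then exist, by Lemma 1 and Theorem 7 of AF.

Both $\beta$ and $\phi$ are fixed, and the task is to output an optimal partition. Our reductions never evaluate $f$. The objects are listed individually unless we refer to the *compact form*. In that form, capacities and multiplicities of attribute values are written in binary, and a group is described by its number of objects of each value.

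We reduce from *balanced packing*. The data are integers $k,n\ge2$, $B\ge1$ and $w_1,\dots,w_{kn}\ge0$ with $\sum_i w_i=kB$. The question is whether the $w_i$ can be split into $k$ classes, each with $n$ members and sum $B$. We use three known facts.

- For $n=3$ the problem is strongly NP-complete, since it contains 3-Partition (Garey and Johnson 1979).
- For $k=2$ and binary data it is NP-complete, as is seen by padding an instance of Partition with zeros.
- For unary data it is W[1]-hard with parameter $k$. Jansen et al. (2013) prove this for unary bin packing with $k$ bins. To pass to balanced packing, add unit items until the total is $kB$, and then add $k-1$ zeros for each item.

Forcing blocks to end at prescribed positions is a familiar device in scheduling. For a related use, see Höhn and Jacobs (2015).

Given $\theta_1<\dots<\theta_k$ in $I$, let $\Delta_j=\theta_{j+1}-\theta_j$ and $D_j=\phi(\theta_{j+1})-\phi(\theta_j)$. Define

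$$\gamma=\begin{cases}\min_j\min\{\Delta_j\phi'(\theta_j)-\beta D_j,\ \beta D_j-\Delta_j\phi'(\theta_{j+1})\}&\text{for }\mathbf P^1,\\ \min_j\beta D_j&\text{for }\mathbf P^2.\end{cases}$$

With $\Delta=\theta_k-\theta_1$, let $Q$ be the maximum of $\phi+\Delta\phi'+\Delta^2|\phi''|$ on $[\theta_1,\theta_k]$.

**Lemma 2.** *There is a constant $C$, depending only on $\beta$, with the following property. Suppose that $\gamma>0$ and that $H$ is an integer with*

$$H\ge Ckn(kB)^2(1+Q/\gamma).$$

*Form the instance with $nH+B$ objects of each value $\theta_j$ and with capacities $H+w_i$, $i=1,\dots,kn$. Then the answer to the balanced packing problem can be read off from any optimal partition in polynomial time.*

**Proof.** Take $C$ large enough that $H>kB$ and $H\ge\beta(kB+1)$. The capacities add up to $N$, so all groups are full. Each ordering of the $w_i$ defines a consecutive partition, obtained by cutting the sorted list into intervals of sizes $H+w_i$ in that order.

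*An optimal partition yields a cheapest ordering.* In $\mathbf P^1$, the joint cost of two groups with fixed union and sizes is strictly concave in the sum of one of them. So any two groups $S,T$ of an optimal partition satisfy $S\le T$ or $T\le S$. Sorting the groups by their means gives an ordering with the same cost.

In $\mathbf P^2$, sort the groups by their maxima. No object in the first $i$ groups exceeds the $i$th maximum. Hence refilling the groups consecutively in this order raises no maximum.

*The cost of an ordering.* Number the $w_i$ according to an arbitrary ordering, and put

$$d_j=w_1+\dots+w_{jn}-jB .$$

Then $d_0=d_k=0$ and $|d_j|\le kB$. A balanced packing exists if and only if some ordering has all $d_j=0$.

Call groups $(j-1)n+1,\dots,jn$ the $j$th *block*. Since $H>kB$, this block contains only objects of value $\theta_j$, with two exceptions. If $d_j>0$, its last group contains $d_j$ objects of value $\theta_{j+1}$. If $d_{j-1}<0$, its first group contains $|d_{j-1}|$ objects of value $\theta_{j-1}$. These are different groups because $n\ge2$.

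The $w_i$ in block $j$ add up to $B+d_j-d_{j-1}$. Let

$$U_0=(nH^\beta+\beta BH^{\beta-1})\sum_j\phi(\theta_j).$$

In $\mathbf P^1$, consider a group of block $j$ with size $H+w$ and with $e\ge0$ exceptional objects of value $\theta_j+\delta$. (Take $\delta=0$ if $e=0$.) Its cost is $H^\beta G(w/H,e/H)$, where

$$G(x,y)=(1+x)^\beta\phi\Big(\theta_j+\frac{\delta y}{1+x}\Big).$$

On $[0,1]^2$, the second derivatives of $G$ are bounded by $Q$ times a constant depending on $\beta$. Its linear part at the origin is $\phi(\theta_j)+\beta\phi(\theta_j)x+\delta\phi'(\theta_j)y$. Sum over the groups, using $\sum_j(d_j-d_{j-1})\phi(\theta_j)=-\sum_jd_jD_j$. The total cost is

$$U_0+H^{\beta-1}\sum_{j=1}^{k-1}\Big\{d_j^+[\Delta_j\phi'(\theta_j)-\beta D_j]+d_j^-[\beta D_j-\Delta_j\phi'(\theta_{j+1})]\Big\}+E. \tag{7}$$

Here $d^\pm=\max\{\pm d,0\}$ and $|E|\le C'Qkn(kB)^2H^{\beta-2}$, with $C'$ depending only on $\beta$.

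In $\mathbf P^2$, every group of block $j$ has maximum $\theta_j$, except that the last has maximum $\theta_{j+1}$ when $d_j>0$. The same expansion with $y=0$ gives the total cost

$$U_0-\beta H^{\beta-1}\sum_jd_jD_j+\sum_{j:\,d_j>0}(H+w_{jn})^\beta D_j+E, \tag{8}$$

with the same bound on $E$.

In both (7) and (8), each $j$ with $d_j\ne0$ contributes at least $\gamma H^{\beta-1}$. For $d_j>0$ in (8), this uses $H-\beta kB\ge\beta$. If $C$ is large enough, then $|E|<\gamma H^{\beta-1}/2$. An ordering with all $d_j=0$ is then strictly cheaper than any ordering with some $d_j\ne0$. So a balanced packing exists if and only if the cheapest ordering found above has all $d_j=0$. ∎

**Theorem 6.** *Under the assumptions of this section, with nonidentical capacities:*

a. *$\mathbf P^2$ is NP-hard.*

b. *If $\beta=1$, then $\mathbf P^1$ is NP-hard.*

c. *Let $\beta\le1$. If (6) holds, the EPA solves every instance of $\mathbf P^1$. Otherwise $\mathbf P^1$ in compact form is NP-hard, even with two attribute values.*

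d. *Let $I=(0,\infty)$ and $\phi(\theta)=\theta^\alpha$ with $0<\alpha<1$. If $\beta\le\alpha$, the EPA solves every instance of $\mathbf P^1$. If $\beta>\alpha$, then $\mathbf P^1$ has no polynomial algorithm unless FPT = W[1].*

**Proof.** a, b. Fix rationals $u<v$ in $I$, and put $\theta_j=u+j(v-u)/k$. Then $Q$ is bounded by a constant. Moreover $\gamma$ is at least a positive constant times $k^{-2}$. In part a this holds because $\phi'$ is bounded away from zero on $[u,v]$. In part b it follows from Taylor's formula, because $\phi''$ is bounded away from zero there. For unary 3-Partition, $H$ and $N$ may thus be taken polynomial in the input length, and Lemma 2 applies.

c. The first statement follows from Corollary 1 and Theorem 2. If (6) fails, then by continuity it fails at some rationals $\theta_1<\theta_2$. This gives $\beta D_1>\Delta_1\phi'(\theta_2)$. Also $\beta D_1\le D_1<\Delta_1\phi'(\theta_1)$. So with $k=2$, both $\gamma$ and $Q$ are positive constants. Then $H$ may be chosen with polynomially many binary digits, and Lemma 2 applies.

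d. If $\beta\le\alpha$, then (6) holds because $b^\alpha-a^\alpha\le(b-a)b^{\alpha-1}$. If $\beta>\alpha$, take $\theta_j=K^j$ for an integer $K$. The two expressions defining $\gamma$ are $K^{j\alpha}$ times

$$\alpha(K-1)-\beta(K^\alpha-1)\qquad\text{and}\qquad\beta(K^\alpha-1)-\alpha(K-1)K^{\alpha-1}.$$

Both tend to infinity with $K$, so we may fix $K$ such that $\gamma\ge1$. Since $Q\le3K^{2k}$, the instance in Lemma 2 can be built with size at most $K^{2k}$ times a polynomial in the unary input length. A polynomial algorithm for $\mathbf P^1$ would make unary balanced packing fixed-parameter tractable in $k$. ∎

## 7. APPLICATIONS

Because Theorem 3 holds on any interval, it can exploit bounds on the spread of the attributes.

**Example 2.** In their Example 2, AF use $f(\theta,m)=m^{3/4}\theta^{1/2}$ to show that a monotone optimum may fail to exist. For this function, (6) reduces to $3/2\le1+\sqrt{a/b}$, that is, to $b\le4a$. Thus, with $M=\infty$ and $I=[r,\kappa r]$, $r>0$, the problem is extremal exactly when $\kappa\le4$.

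**Example 3 (Joint Replenishment).** In the model of Chakravarty, Orlin and Rothblum (1982), as presented in Example 12 of AF, the attributes are normalized holding costs and

$$f(\theta,m)=2\sqrt{mK(m)\theta},$$

where $K(m)$ is the joint setup cost. The conditions of AF give only a consecutive optimum.

Let $K(m)=K_0+K_1m$, with a major setup cost $K_0\ge0$ and a minor setup cost $K_1>0$. Let $I=[r,\kappa r]$, with $r>0$ and $\kappa>1$. Then $f$ is concave in each argument. With $s=b/a>1$, inequality (5) becomes

$$\sqrt{\frac{K(m+1)}{K(m)}}\le\frac{\sqrt{ms+1}+\sqrt{m+1}}{\sqrt{ms}+\sqrt m}. \tag{9}$$

The right side decreases in $s$. Hence the problem is extremal if and only if (9) holds with $s=\kappa$ for $1\le m<M$. A simple sufficient condition is

$$(\sqrt\kappa-1)K_1M\le K_0 . \tag{10}$$

To see this, take $\theta_t$ as in Corollary 1. The logarithmic derivative of $\sqrt{tK(t)}\,(\sqrt{\theta_t}-\sqrt a)$ is

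$$\frac1{2t}\Big[\frac{K_1t}{K(t)}-\sqrt{a/\theta_t}\Big].$$

Under (10) this is nonpositive on $[m,m+1]$ for $m<M$, which gives (5).

For instance, the EPA is optimal if $K_0\ge10K_1$, groups contain at most ten items, and the holding costs vary by a factor of at most four. In contrast, if $K_0=0$ and the capacities are arbitrary, the problem is NP-hard by Theorem 6b.

**Example 4 (Routing and Inventory).** In Example 14 of AF, two lower bounds are obtained by solving $\mathbf P^1$ and $\mathbf P^2$ with the same function $f$. When the load and frequency limits do not bind, this function is a constant multiple of $\sqrt{m(\theta+c)}$, where $c$ is the fixed cost of a route. AF compute the first bound with the EPA, but have no efficient method for the second when the capacities differ. By Theorem 6a, finding an optimal partition for $\mathbf P^2$ with this square-root cost is NP-hard.

## 8. RELATED PROBLEMS

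The necessity arguments also bear on consecutive optima. With $2m$ objects and two capacities equal to $m$, the only consecutive partition is the monotone one. So if every instance has a consecutive optimum, (2) holds for groups of equal size. The proofs of Theorems 3 and 5 then show that, for $2\le m\le M$, the function $f(\cdot,m)$ must be concave in $\mathbf P^1$ (under the assumptions of Theorem 3) and nondecreasing in $\mathbf P^2$. Apart from the cost of singletons, these are the known sufficient conditions for consecutive optima.

Our characterizations concern all instances on a given $I$ and $M$. A particular instance, or the class of uncapacitated instances, may have monotone optima under weaker conditions. We also leave open whether Theorem 6d can be strengthened to NP-hardness for every $\beta>\alpha$ when the objects are listed individually.

## REFERENCES

ANILY, S., AND A. FEDERGRUEN. 1991. Structured Partitioning Problems. *Opns. Res.* **39**, 130–149.

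CHAKRAVARTY, A. K., J. B. ORLIN AND U. G. ROTHBLUM. 1982. A Partitioning Problem With Additive Objective With an Application to Optimal Inventory Groupings for Joint Replenishment. *Opns. Res.* **30**, 1018–1022.

CHANG, F. H., H. B. CHEN, J. Y. GUO, F. K. HWANG AND U. G. ROTHBLUM. 2006. One-Dimensional Optimal Bounded-Shape Partitions for Schur Convex Sum Objective Functions. *J. Combin. Optim.* **11**, 321–339.

GAREY, M. R., AND D. S. JOHNSON. 1979. *Computers and Intractability*. Freeman, San Francisco.

HÖHN, W., AND T. JACOBS. 2015. On the Performance of Smith's Rule in Single-Machine Scheduling With Nonlinear Cost. *ACM Trans. Algorithms* **11**, Article 25.

HWANG, F. K., AND U. G. ROTHBLUM. 2005. Partition-Optimization With Schur Convex Sum Objective Functions. *SIAM J. Discrete Math.* **18**, 512–524.

HWANG, F. K., AND U. G. ROTHBLUM. 2012. *Partitions: Optimality and Clustering, Vol. I: Single-Parameter*. World Scientific, Singapore.

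HWANG, F. K., U. G. ROTHBLUM AND Y.-C. YAO. 1996. Localizing Combinatorial Properties of Partitions. *Discrete Math.* **160**, 1–23.

JANSEN, K., S. KRATSCH, D. MARX AND I. SCHLOTTER. 2013. Bin Packing With Fixed Number of Bins Revisited. *J. Comput. Syst. Sci.* **79**, 39–49.

KOLOTILIN, A., AND A. WOLITZKY. 2026. Competitive Many-to-One Matching: Sorting vs. Equality. arXiv:2605.30879.

ONN, S. 2021. The Complexity of Vector Partition. arXiv:2109.06569.

SIERPIŃSKI, W. 1920. Sur les Fonctions Convexes Mesurables. *Fund. Math.* **1**, 125–128.

TOPKIS, D. M. 1978. Minimizing a Submodular Function on a Lattice. *Opns. Res.* **26**, 305–321.
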